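\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title[Hardness of quantization on Sierpi\'nski carpets]{Hardness and undecidability of optimal quantization for uniform distributions on Sierpi\'nski carpets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimal quantizers of several self-similar measures are given by closed or inductive formulas. We show that such descriptions cannot be expected in general when basic squares may touch, even for uniform distributions on grid carpets in the plane with squared Euclidean error. For every weighted system of Wang tiles we construct a carpet whose quantization errors $V_n$, on explicit ranges of $n$, are exactly affine in $n$ and in the ground state energies of the tiles. Three results follow. For one fixed carpet, computing $V_n$ with relative error $c/n$ is NEXP-hard, and unconditionally takes more than $n^c$ steps for infinitely many $n$. It is undecidable, given a carpet and $m$, whether $V_m$ determines the errors at all deeper levels by self-similar scaling. Finally, there is a carpet whose upper quantization coefficient cannot be computed to $t$ digits in time subexponential in $t$.
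\end{abstract}

\maketitle

\section{Introduction}

To quantize a distribution is to represent it by finitely many points with the least possible mean squared error; see \cite{GN,GL1} for the origins and the theory of the problem. For a compactly supported finite measure $\mu$ on $\R^2$, the $n$th \emph{quantization error} is
\[
V_n(\mu)=\min\Big\{\int d(x,\alpha)^2\,d\mu(x):\ \alpha\subset\R^2,\ 1\le|\alpha|\le n\Big\}.
\]
Here $d$ is Euclidean distance and $|\alpha|$ is cardinality. A minimizer is an \emph{optimal set of $n$-means}.

Let $M\ge2$, let $I\subset\{0,\dots,M-1\}^2$ have $N\ge2$ elements, and put $S_i(x)=(x+i)/M$ for $i\in I$. These maps generate a Sierpi\'nski carpet. We call the probability $P=\frac1N\sum_{i\in I}P\circ S_i^{-1}$ a \emph{carpet measure}. Its dimension is $D=\log N/\log M$. By a theorem of Graf and Luschgy \cite{GL3}, its \emph{upper quantization coefficient}
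\[
\overline Q(P)=\limsup_{n\to\infty}n^{2/D}V_n(P)
\]
is positive and finite.

Graf and Luschgy \cite{GL2} found all optimal sets of the Cantor distribution in closed form. Exact descriptions were later given for a nonuniform Cantor distribution \cite{LR} and for uniform distributions on Cantor dusts \cite{CR}, among others. M.~K.~Roychowdhury \cite{R} proposed an induction formula for a nonuniform distribution on a four-corner carpet. He conjectured that this distribution, in contrast with the uniform one, has no closed formula. The broader question is whether self-similarity always makes the problem solvable by a formula, or at least by an efficient recursion. Determining optimal sets and quantization coefficients is among the main problems of the subject \cite{KZ}.

In this paper the question is answered in the negative, already for uniform distributions. In Theorem~\ref{main} we associate with every weighted system of Wang tiles a carpet measure such that
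\[
V_{mN^k+q}(P)=\frac{c_0N^k-c_1q+c_2E_k(q)}{(NM^2)^k}\qquad(k\ge0,\ 0\le q\le N^k).
\]
Here $E_k(q)$ is the least energy of a tiling of the $k$th stage of the carpet with $q$ charged tiles. From this identity and a variant of it we deduce the following.
\begin{enumerate}
\item For one fixed carpet measure and some $c>0$, computing $V_n$ with relative error $c/n$, from the binary expansion of $n$, is NEXP-hard. Every algorithm for it takes more than $n^c$ steps for infinitely many $n$ (Theorem~\ref{hard}). So no formula that can be evaluated in time polynomial in $\log n$ gives $V_n$. Unless $\mathrm{EXP}=\mathrm{NEXP}$, no recursion gives it in time polynomial in $n$.
\item It is undecidable, given $M$, $I$ and $m$, whether $V_{mN^k}=M^{-2k}V_m$ for all $k$ (Theorem~\ref{undec}). This identity expresses the familiar principle that one may copy an optimal set into each basic square.
\item The base $N$ digits of any $0$--$1$ sequence computable in time $O(2^{j/2})$ can be built into $\overline Q(P)$. For some carpet measure, computing $\overline Q(P)$ within $2^{-t}$ takes more than $2^{ct}$ steps for infinitely many $t$ (Theorem~\ref{coef}).
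\end{enumerate}
The carpets are built for the purpose. They have large $M$, they are disconnected, and some of their basic squares touch. We do not decide the conjecture of \cite{R} for the particular measure considered there.

The closest earlier result is the NP-hardness of $k$-means for finite planar sets \cite{MNV}. From it we borrow the use of cycles with two matchings as variables, and of extra points as clauses. In that problem the point set is the input, whereas in (1) and (3) the measure is fixed. Hardness for a fixed tile set is due to Gottesman and Irani \cite{GI}. Hiding a hard problem in the digits of an energy density is an idea of Aharonov and Irani \cite{AI} and of Watson and Cubitt \cite{WC}. Undecidable problems on fractals appear in \cite{Du,BS}, and our price argument is a form of linear programming duality for facility location, as in \cite{JV}. The main new difficulty is that one digit set must encode the tiles and also form the region being tiled. That region needs connected parts, and the Voronoi boundaries must cut through them without disturbing the exact value of the error.

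\section{Preliminaries}

In this section we describe two discrete models and reduce one to the other. Two points of $\Z^2$ are \emph{adjacent} if their distance is $1$. Throughout, $\Omega$ is a finite nonempty subset of $\Z^2$, whose points we call \emph{cells}. The $k$th stage of a carpet is
\[
\Omega_k=\Big\{\sum_{j<k}M^ji_j:\ i_j\in I\Big\},\qquad \Omega_0=\{0\}.
\]

\begin{definition}
A \emph{tile system} is a finite set of square tiles together with an integer $B\ge1$. Each tile has a color in $\{0,1,2,\dots\}$ on each side, an integer weight, and a charge in $\{0,1\}$. Both charges must occur.

A \emph{configuration} places a tile on each cell of $\Omega$. A side is \emph{unmatched} if its color is nonzero and the cell across it is absent or shows a different color. The \emph{energy} is the sum of the weights plus $B$ times the number of unmatched sides. We write $E_\Omega(q)$ for the least energy with total charge $q$, and $E_\Omega=\min_qE_\Omega(q)$.
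\end{definition}

\begin{definition}
A \emph{lattice gas} consists of an odd integer $R\ge5$, a marked point $u_0\in\{0,\dots,R-1\}^2$, integers $\varphi_u$ for $u\in\Z^2$, and integers $J_{uv}=J_{vu}$ for adjacent $u,v$. The integers are $R\Z^2$-periodic, and we require that
\begin{equation}\label{sign}
J_{uv}\le0\ \text{ unless $u,v\in R\omega+\{2,\dots,R-1\}^2$ for some }\omega\in\Z^2.
\end{equation}
A \emph{state} on $\Omega$ is a map $\sigma:\Z^2\to\{0,1\}$ that vanishes outside $R\Omega+\{0,\dots,R-1\}^2$. Its charge is $\sum_{\omega\in\Omega}\sigma_{R\omega+u_0}$, and its energy is
\[
H(\sigma)=\sum_u\varphi_u\sigma_u+\sum_{\{u,v\}}J_{uv}\sigma_u\sigma_v.
\]
Let $H_\Omega(q)$ be the least energy of a state of charge $q$.
\end{definition}

The next lemma is a version of the known universality of planar spin models with fields \cite{Ba,DC}.

\begin{lemma}\label{gas}
From a tile system one can compute a lattice gas and an integer $e$ such that $H_\Omega(q)=E_\Omega(q)+e|\Omega|$ for all $\Omega$ and $0\le q\le|\Omega|$.
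\end{lemma}

\begin{proof}
Encode the tiles by binary strings of one length, so that every string encodes a tile. Take a circuit of AND and NOT gates that reads a string and has the following outputs: the indicator $y_T$ of each tile $T$, the charge, and a \emph{port} for each side and nonzero color, equal to $1$ if that side has that color. Draw the circuit in a square, with each port on its side and with ports of equal color on opposite sides facing each other. Remove crossings by the planar crossover circuit \cite{Mc}.

Give each wire a Boolean variable. To a gate $y=\neg x$ attach the polynomial $(x+y-1)^2$, and to a gate $z=x\wedge y$ attach $xy-2xz-2yz+3z$, as in \cite{Ro}. Each vanishes when the gate is correct and is at least $1$ otherwise. The graph of interacting variables is planar, with the ports on the boundary. Redraw it in a large $R\times R$ grid. Each variable becomes a connected set of grid points, with the polynomial $(x-y)^2$ on its internal bonds, and only the sets of the ports enter the two outermost layers. Let $\Pi\ge0$ be the sum of all these polynomials. Mark a point that carries the charge.

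Let $w(T)$ be the weight of $T$ and $n(T)$ its number of nonzero sides. Give each cell the energy
\[
A\Pi+\sum_T\big(w(T)+Bn(T)\big)y_T,
\]
and add $-2B\sigma_u\sigma_v$ for each pair of facing ports $u,v$ of adjacent cells. Since $x^2=x$, this is a lattice gas up to a constant per cell, and \eqref{sign} holds. If $\Pi=0$ in every cell, the energy is that of the encoded configuration. If $\Pi\ge1$ in some cell, replace its state by a correct one of the same charge. The terms other than $A\Pi$ change by an amount bounded independently of $A$, so for large $A$ the energy decreases.
\end{proof}

\begin{lemma}\label{blob}
For each even $t\ge2$ and each $v\in\Z^2$ there are $t$ pairwise nonadjacent points of $\Z^2$ with sum $v$ and with the following properties. They lie within $C\sqrt t$ of their mean, where $C$ is absolute. Each coordinate of each point differs from that of the mean by more than $3$.
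\end{lemma}

\begin{proof}
Take $t/2$ points of $3\Z^2\cap[6,6+3\sqrt t]^2$ and their negatives, and translate them by the coordinatewise integer part of $v/t$. Each coordinate sum now falls short by less than $t$. Correct it by raising that coordinate by $1$ at the required number of points.
\end{proof}

\section{Quantization errors of the carpet of a tile system}

Fix a tile system and the lattice gas of Lemma~\ref{gas}. We choose three parameters in order: a large even integer $s$, a small $\ep>0$ with $1/\ep\in\Z$, and a large multiple $G$ of $20$. Put
\[
\ell=Rs,\qquad M=\ell G,\qquad h=1/G,\qquad \rho=\ep h.
\]
In this section the constants $C,c>0$ may depend on the gas and on $s$, but not on $\ep$, $G$ or $\Omega$.

\subsection*{The layout}
We place the following objects in $[0,\ell]^2$ and repeat them in $\ell\omega+[0,\ell]^2$ for each $\omega\in\Omega$. Some of them are \emph{atoms}. An atom $p$ has a weight $w_p$ and a price $\pi_p$.

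\smallskip
\emph{Rings.} For $u\in\{0,\dots,R-1\}^2$ let $\iota_u=1$ if the coupling $J$ of $u$ with its right neighbor is positive, and $\iota_u=0$ otherwise. Define $\iota'_u$ in the same way from the upper neighbor. Ring $u$ consists of the integer points on the boundary of
\[
su+[2,s-4-\iota_u]\times[2,s-4-\iota'_u].
\]
They are atoms of weight $1$ and price $3/4$. Orient the ring counterclockwise. For $i=0,1$, its \emph{matching $i$} consists of the unit edges whose initial point has coordinate sum congruent to $i$ modulo $2$.

From ring $u_0$ delete the two points of one edge of matching $0$ on the bottom side. The two points next to this gap are \emph{end atoms}; they get weight $3$ and price $1$.

\smallskip
\emph{Tracks and guards.} The four \emph{tracks} are the segments across the cell on which one coordinate equals $(s+1)/2$ or $(3s+1)/2$. A track meets rings at midpoints of edges, called \emph{crossings}. By \eqref{sign}, a ring that meets a track has even width along it. Hence the two crossed edges belong to different matchings.

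On each track put a \emph{guard} at distance $4/5$ on either side of each crossing. Put one also at each point of the track in $(\Z+\frac12)^2$ whose distance from all crossings exceeds $1$. Guards are atoms of weight $400$ and price $1$. In coordinates centered at a crossing, with the track as first axis, the four points $(\pm\frac12,\pm1)$ are \emph{compensators}.

\smallskip
\emph{Clause points.} Let $v$ be the right neighbor of $u$. On the middle line of the corridor between their rings put $|J_{uv}|$ clause points, each opposite the midpoint of an edge of matching $0$ of ring $u$. They belong to the cell of $u$. The corridor has width $6+\iota_u$, so the facing edge of ring $v$ lies in matching $0$ if $J_{uv}>0$ and in matching $1$ if $J_{uv}<0$. Do the same for the upper neighbor.

Let $\varphi'_u$ be $\varphi_u$ plus the negative couplings of $u$ with its right and upper neighbors. Inside ring $u$, at distance $1$ from its left side, put $|\varphi'_u|$ clause points. Each lies opposite the midpoint of an edge of matching $0$ if $\varphi_u'>0$, and of matching $1$ otherwise.

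For large $s$ we can keep the clause points and the gap at distance at least $30$ from each other, from the tracks, and from the corners of the rings.

\smallskip
\emph{Ballast.} This is optional and is used only in Section~5. It consists of the integer points of the cell at distance at least $20$ from all the objects above and from the boundary and the center of the cell. They are atoms of weight $2$ and price $1$.

\smallskip
\emph{Counterweight.} This is an atom at the center of the cell, of price $1$ and weight $\ell(1+W)$, where $W$ is the total weight of the other atoms of the cell.

\subsection*{Clusters and covers}
A \emph{cluster} is one of the following: two adjacent atoms of a ring, one end atom, one guard, the counterweight, one ballast atom, or two adjacent ballast atoms. The \emph{site} $z_A$ of a cluster $A$ is its weighted mean. A \emph{cover} is a partition of all atoms over $\Omega$ into clusters.

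Each ring has exactly two partitions into clusters, given by its two matchings. For ring $u_0$, matching $1$ leaves the two end atoms as singletons, and so has one more cluster than matching $0$. Thus a cover determines a state $\sigma$, and every state occurs. Without ballast, the number of clusters is
\begin{equation}\label{count}
m|\Omega|+\text{charge of }\sigma,
\end{equation}
where $m$ depends only on the layout.

A clause point is \emph{violated} if the cover contains none of the edges opposite to it. The indicator of violation is $\sigma_u\sigma_v$ or $\sigma_u(1-\sigma_v)$ in a corridor, and $\sigma_u$ or $1-\sigma_u$ inside a ring. This remains true when the cell of $v$ is absent, because then $J_{uv}\le 0$ and $\sigma_v=0$. Therefore
\begin{equation}\label{viol}
\text{number of violated clause points}=H(\sigma)+\mathrm{const}\cdot|\Omega|.
\end{equation}

\subsection*{The digit set}
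Divide the cell into $M^2$ \emph{pixels} of side $h$, indexed by $\{0,\dots,M-1\}^2$. The set $I$ consists of the following pixels.
\begin{itemize}
\item The \emph{bands}: the two rows or columns of pixels along each track.
\item A \emph{blob} of $w_p/\rho$ pixels for each atom $p$.
\item A blob of $G$ pixels for each clause point.
\item A blob of $4G/5$ pixels for each compensator.
\end{itemize}
All these numbers are even. By Lemma~\ref{blob}, we can give the pixel centers of a blob any mean in $h\Z^2$. We center each blob at its object, with two exceptions that we now describe.

Given a cover, assign each band pixel and each compensator to the nearest site. Sites off a track are at distance at least $1$ from it, while every point of the track is within $4/5$ of a site on it. So the bands are divided at the midpoints between consecutive sites of their track. These \emph{cuts} lie on pixel boundaries, since $20$ divides $G$, and every pixel is assigned within its own cell. Near a crossing there are two cases, each symmetric under reflection in both axes.
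\begin{itemize}
\item If the crossed edge is in the cover, the site $(0,0)$ receives the band over $[-\frac25,\frac25]$. The guard $(\frac45,0)$ receives the band over $[\frac25,\frac{23}{20}]$ and the compensators $(\frac12,\pm1)$.
\item Otherwise that guard receives the band over $[0,\frac{23}{20}]$, and the site $(0,1)$ receives the compensators $(\pm\frac12,1)$.
\end{itemize}
In both cases the nearest site to a compensator is nearer than any other by more than $1/20$. The band over $[0,\frac25]$ has $4G/5$ pixels, centered $3/5$ to the left of the guard. The two compensators have $8G/5$ pixels, centered $3/10$ to the left of it. Hence \emph{the moment of the assigned pixels about each guard does not depend on the cover}. The moment about each ring site is zero.

The first exception concerns the guards. We move each guard, by $O(\ep)$ along its track, so that its blob and its assigned pixels together have their mean at the original position. The original position remains its site. Second, we move the counterweight and its site, by at most $1$, so that the mean of all pixels is the center of the cell. Both adjustments are possible by Lemma~\ref{blob}, because each prescribes a mean in $h\Z^2$ for an even number of pixels. From now on $p$ denotes the adjusted position of an atom, and $c_A$ denotes the weighted mean of the adjusted atoms of $A$. Thus $c_A=z_A$ except for guards.

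Every blob lies within distance $\eta\le C\sqrt{h/\ep}$ of its mean, and $\eta\to0$ as $G\to\infty$. For large $G$, no pixel of a blob is adjacent to any other pixel of $I$, and all blobs are at distance at least $1/4$ from the boundary of the cell.

Let $P$ be the carpet measure of $(M,I)$. Let $\nu$ be the image of $\rho NP$ under $x\mapsto\ell x$, and put
\[
\mu_\Omega=\sum_{\omega\in\Omega}\nu(\,\cdot-\ell\omega),\qquad \cF(\alpha)=\int d(x,\alpha)^2\,d\mu_\Omega+|\alpha|.
\]
By the choice of the counterweight, $P$ has mean $(\frac12,\frac12)$. So each pixel carries mass $\rho$ with centroid at its center. Self-similarity gives
\begin{equation}\label{scale}
V_n(\mu_{\Omega_k})=\rho N\ell^2(NM^2)^kV_n(P).
\end{equation}
Let $\mu'$ be the part of $\mu_\Omega$ carried by the blobs of atoms. The rest is the \emph{light mass}, which is at most $C\ep$ per cell.

\begin{lemma}\label{edge}
The mass of a band within distance $t$ of a cut is at most $C\ep t$, for $0<t\le1$.
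\end{lemma}

\begin{proof}
We first show that $P(x_1\le t)\le Ct$. This is trivial for $t\ge1/(5\ell)$. For $1/M\le t<1/(5\ell)$ the strip meets at most $4(tM+1)\le8tM$ pixels, and $N\ge4M$. For $t<1/M$ we have $P(x_1\le t)=(4/N)P(x_1\le Mt)$ with $4M/N\le1$, and we iterate. The other three sides are treated in the same way.

For $t\le h$ the mass in question is therefore at most $4\rho Ct/h$. For $t>h$ it is at most $4\rho(t/h+1)$.
\end{proof}

For an atom $p$ put $\psi_p(a)=\pi_p-w_p|a-p|^2$, and let $w(A)$ be the total weight of a set $A$ of atoms. Fix a small absolute constant $\gamma>0$. Call a point $a$ \emph{regular, with cluster $A$}, if $w(A)|a-c_A|^2<2\gamma$.

\begin{lemma}\label{local}
If $\gamma$ and $\ep$ are small, the following hold.
\begin{enumerate}
\item If $a$ is regular with cluster $A$, then $|a-z_A|<1/100$ and
\[
\sum_{p\in A}\psi_p(a)=1-w(A)|a-c_A|^2.
\]
Moreover $\psi_p(a)\ge2\gamma$ for $p\in A$, and $\psi_p(a)\le-2\gamma$ for $p\notin A$.
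\item If $a$ is not regular, then $\sum_p\psi_p(a)^+\le1-2\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any set $A$ of atoms, with weighted mean $c_A$,
\[
\sum_{p\in A}\psi_p(a)=\operatorname{val}(A)-w(A)|a-c_A|^2,\qquad
\operatorname{val}(A)=\sum_{p\in A}\big(\pi_p-w_p|p-c_A|^2\big).
\]
The discs $\{\psi_p>0\}$ have radius $\sqrt3/2$ for ordinary ring atoms, $1/\sqrt3$ for end atoms, $1/\sqrt2$ for ballast, and at most $1/20$ otherwise. The discs of the guards and of the counterweight meet no other disc. The closest case is $\sqrt3/2+1/20<\sqrt{0.89}$.

So atoms whose discs have a common point are a single atom, or vertices of one unit square within a ring or within the ballast. The possible values are as follows.
\begin{itemize}
\item For ordinary ring atoms: $3/4$ for one atom, $1$ for an adjacent pair, $1/2$ for a diagonal pair, and $11/12$ for a corner triple.
\item For an end atom, alone or with its neighbor: $1$.
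\item For ballast: $1$ for one atom or an adjacent pair, $0$ for a diagonal pair, $1/3$ for a triple, and $0$ for a square.
\item For a guard or the counterweight: $1$.
\end{itemize}
Thus clusters have value $1$, and the other sets have value at most $11/12$. Taking $A=\{p:\psi_p(a)>0\}$ gives (2).

For a cluster $A$ we have $\psi_p(c_A)\ge3/16$ for $p\in A$, and $\psi_p(c_A)\le-1/10$ for $p\notin A$. This gives (1) when $\gamma$ is small.
\end{proof}

Call a finite set $\alpha$ \emph{perfect} if all its points are regular and their clusters, one for each point, form a cover.

\begin{prop}\label{repair}
For small $\ep$ and large $G$, every finite nonempty $\alpha\subset\R^2$ has a perfect set $\alpha'$ with
\[
\cF(\alpha)\ge\cF(\alpha')+c\,\big||\alpha|-|\alpha'|\big|.
\]
\end{prop}

\begin{proof}
On the blob of an atom $p$ put $\beta(x)=\pi_p/w_p+|x-p|^2$. Then
\[
\beta_a(x):=\beta(x)-|x-a|^2=\psi_p(a)/w_p+2\langle x-p,a-p\rangle .
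\]
This is at most $-1$ if $|a-p|\ge2$. Put $\Phi(a)=\int\beta_a^+\,d\mu'$ and take $\eta$ small. By Lemma~\ref{local}, $\Phi(a)\le1-\gamma$ if $a$ is not regular. If $a$ is regular with cluster $A$, then $w_p\beta_a\ge\gamma$ on the blob of each $p\in A$, and $w_p\beta_a\le-\gamma$ on the blob of each other atom. In that case $\Phi(a)=1-w(A)|a-c_A|^2$.

We have the identity
\begin{equation}\label{dual}
\int d(x,\alpha)^2d\mu'+|\alpha|-\int\beta\,d\mu'
=\sum_{a\in\alpha}\big(1-\Phi(a)\big)+\int\Big(\sum_{a\in\alpha}\beta_a^+-\max_{a\in\alpha}\beta_a\Big)d\mu',
\end{equation}
and all terms on the right are nonnegative.

Let $n_p$ be the number of regular points of $\alpha$ whose cluster contains $p$. Let $\Delta$ be the number of nonregular points plus $\sum_p|n_p-1|$. If $n_p\ge2$, the blob of $p$ contributes at least $\gamma(n_p-1)$ to the last integral. If $n_p=0$, it contributes at least $\gamma$, unless a nonregular point lies within distance $2$ of $p$. Each point has boundedly many atoms within distance $2$. So the right side of \eqref{dual} is at least
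\[
\sum_{a\in\alpha\text{ regular}}w(A)|a-c_A|^2+c\Delta,
\]
where $A$ is the cluster of $a$. For a perfect set it equals the first sum.

Divide the atoms into groups: each ring, each guard, each counterweight, and the ballast of each cell. Delete the nonregular points of $\alpha$. In every group that contains an atom with $n_p\ne1$, replace the regular points by the points $c_A$ of some partition of the group into clusters. The resulting set $\alpha'$ is perfect, at most $C\Delta$ points were deleted or added, and \eqref{dual} has decreased by at least $c\Delta$.

All light mass is within distance $4$ of $\alpha'$. Its error can therefore increase only within distance $4$ of a deleted point, and the total increase is at most $C\ep\Delta$. For small $\ep$ the proposition follows.
\end{proof}

\begin{prop}\label{perfect}
Put $\delta=2\ep/(2+\ep)$. For small $\ep$ and large $G$ there is a rational $\kappa'$ with the following property. For every $\Omega$ and every cover, with state $\sigma$, the minimum of $\cF$ over the perfect sets with that cover is $\kappa'|\Omega|+\delta H(\sigma)$.
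\end{prop}

\begin{proof}
Write the points as $a_A=z_A+e_A$, where $|e_A|<1/100$. By \eqref{dual},
\[
\cF(\alpha)=\int\beta\,d\mu'+\sum_Aw(A)|a_A-c_A|^2+(\text{error of the light mass}).
\]
The bands and compensators are served by points of $\alpha$ different from those that serve clause blobs, and different clause blobs are served by different points. We may therefore minimize these parts separately.

\emph{Bands and compensators.} Suppose first that each pixel is served by $a_A$, where $z_A$ is its assigned site. Let $K_A$ be the union of the pixels assigned to $z_A$. The joint centroid of $A$ and $K_A$ is $z_A$, so
\begin{multline*}
w(A)|a_A-c_A|^2+\int_{K_A}|x-a_A|^2d\mu_\Omega\\
=\Big[w(A)|z_A-c_A|^2+\int_{K_A}|x-z_A|^2d\mu_\Omega\Big]+\big(w(A)+\mu_\Omega(K_A)\big)|e_A|^2 .
\end{multline*}
The sum of the brackets depends on $\sigma$ only through which crossed edges are in the cover. Passing from one case to the other at a crossing changes it by the same amount at every crossing, because $|x-z|^2-|x-z'|^2$ is affine in $x$. Of the two crossings of a ring with a track, exactly one has its edge in the cover. So the brackets sum to a constant times $|\Omega|$.

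The true error can be smaller than this only at a point $x$ of a band that is assigned to $z_A$ but is closer to $a_{A'}$, where $z_A$ and $z_{A'}$ are consecutive on the track. If $t$ is the distance from $x$ to their cut, then
\[
|x-a_A|^2-|x-a_{A'}|^2\le-t+C(|e_A|+|e_{A'}|).
\]
By Lemma~\ref{edge}, the total saving at this cut is at most $C\ep(|e_A|+|e_{A'}|)^2$. Each site has at most four cuts. For small $\ep$ the savings are therefore at most $\frac12\sum|e_A|^2$, summed over the sites on the tracks. Hence this part is minimized by $e_A=0$, with a value independent of $\sigma$.

\emph{A clause blob.} Let $p$ be its center, $Y$ its moment of inertia, and $d_0\in\{1,3,\frac72\}$ the distance from $p$ to its ring. The sites nearest to $p$ are at most four ring edges $z_i$ of weight $2$. Their common distance $r$ from $p$ satisfies $r^2=d_0^2+1$ if $p$ is violated, and $r^2=d_0^2$ otherwise. All other sites are farther by more than $1/10$.

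Let the part of the blob served by the $i$th point have mass $\ep t_i$ and centroid $p_i$, and put $\tau=1-\max_it_i$. The error of the blob plus $2\sum_i|e_i|^2$ is at least
\[
Y-\ep\sum_it_i|p_i-p|^2+\sum_i\frac{2\ep t_i}{2+\ep t_i}|p_i-z_i|^2 .
\]
Since $\sum t_i(p_i-p)=0$, we have $\sum t_i|p_i-p|\le2\tau\eta$. Also
\[
\sum_i\frac{2\ep t_i}{2+\ep t_i}-\delta=\sum_i\frac{2\ep^2t_i(1-t_i)}{(2+\ep t_i)(2+\ep)}\ge\frac29\ep^2\tau.
\]
So this part is at least $Y+\delta r^2+\frac29\ep^2\tau-C\ep\eta\tau$, which is at least $Y+\delta r^2$ for small $\eta$. Equality is attained by moving one of the points from $z_i$ to the centroid of its cluster and the blob.

For the remaining clusters take $e_A=0$. The minimizer just described is perfect, because its displacements are $O(\ep)$. Now sum the parts and use \eqref{viol}. All constants are rational, since $P$ has rational first and second moments.
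\end{proof}

\begin{theorem}\label{main}
Let a tile system be given. For every large even $s$, then every small $\ep$, and then every large $G$, there is a rational $\kappa$ such that, with or without ballast,
\begin{equation}\label{free}
\min_\alpha\cF(\alpha)=\kappa|\Omega|+\delta E_\Omega\qquad\text{for all }\Omega.
\end{equation}
Without ballast there are an integer $m\ge1$ and rationals $c_0,c_1,c_2$, with $c_1,c_2>0$, such that
\begin{equation}\label{exact}
V_{mN^k+q}(P)=\frac{c_0N^k-c_1q+c_2E_{\Omega_k}(q)}{(NM^2)^k}\qquad(k\ge0,\ 0\le q\le N^k).
\end{equation}
Suitable $M$, $I$, $m$, $c_0$, $c_1$, $c_2$ can be computed from the tile system.
\end{theorem}

\begin{proof}
Formula \eqref{free} follows from Propositions~\ref{repair} and~\ref{perfect} and Lemma~\ref{gas}, with $\kappa=\kappa'+\delta e$.

Now omit the ballast, and let $|\alpha|=n=m|\Omega|+q$ with $0\le q\le|\Omega|$. Let $\sigma$ be the state of the perfect set $\alpha'$ of Proposition~\ref{repair}, and let $q'$ be its charge. By \eqref{count},
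\[
\cF(\alpha)\ge\kappa'|\Omega|+\delta H(\sigma)+c|q-q'|.
\]
Changing $|q-q'|$ marked values of $\sigma$ shows that $H_\Omega(q)\le H(\sigma)+C|q-q'|$. For small $\ep$ we have $C\delta\le c$, so $\cF(\alpha)\ge\kappa'|\Omega|+\delta H_\Omega(q)$. By Proposition~\ref{perfect}, some set of $n$ points attains this bound. Thus
\[
V_n(\mu_\Omega)=(\kappa-m)|\Omega|-q+\delta E_\Omega(q),
\]
and \eqref{scale} gives \eqref{exact}. All thresholds for $s$, $\ep$ and $G$ came from explicit inequalities, so the construction is effective.
\end{proof}

\section{Hardness and undecidability}

The band pixels form the set
\[
F=\{(x,y)\in\{0,\dots,M-1\}^2:\ x\in\Lambda\text{ or }y\in\Lambda\}.
\]
Here $\Lambda$ consists of two pairs of consecutive integers, which are not adjacent to each other and do not contain $0$ or $M-1$. Let $F_j=\{\sum_{i<j}M^if_i:f_i\in F\}$. Let $X_j$ be the set of the $4^j$ integers in $[0,M^j)$ all of whose $j$ digits lie in $\Lambda$. Then $F_j$ contains the full rows and columns indexed by $X_j$. The tile systems below do not depend on $M$ or $\Lambda$, so there is no circularity in applying Theorem~\ref{main} to them.

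A tile set $\cW$ is \emph{rectangular} if it has the following properties.
\begin{itemize}
\item Each tile has a column type (left, middle or right) and a row type (bottom, middle or top).
\item The left color is $0$ exactly for tiles of left type, and similarly for the other three sides.
\item Nonzero left and right colors determine the row type, and nonzero top and bottom colors determine the column type.
\end{itemize}
A \emph{$\cW$-rectangle} is a tiling of a rectangle with no unmatched side and with no color $0$ on an interior side. We use the standard fact that, for a one-tape nondeterministic Turing machine, one can construct $\cW$ so that the $\cW$-rectangles are the accepting space-time diagrams, with arbitrary padding; see \cite{vEB,GI}.

To \emph{stretch} $\cW$, add a blank tile with all colors $0$. Add also, for each nonzero color, a horizontal and a vertical \emph{wire}, which has that color on two opposite sides and $0$ on the others. The original tiles are \emph{nodes}, and a bottom-left node is an \emph{origin}. A \emph{drawing} on $X\times Y$ places the tiles of a $\cW$-rectangle, in order, on a product set $X\times Y$, joins them by wires, and is blank elsewhere. Every $\cW$-rectangle with sides at most $4^j$ can be drawn in $F_j\subset\Omega_j$.

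\begin{lemma}\label{draw}
A finite configuration of stretched tiles with no unmatched side is blank if it has no origin. If it has exactly one origin, it is a drawing.
\end{lemma}

\begin{proof}
Every wire leads to a node in both directions. Each node lies on a chain of constant row type running from a left node to a right node, and on a chain of constant column type running from a bottom node to a top node. So every node leads to an origin.

If the origin is unique, there is just one left chain and one bottom chain, hence just one right chain and one top chain. These bound a rectangle, and every other chain runs across it. Since wires cannot cross, every horizontal chain meets every vertical chain in a node.
\end{proof}

\begin{theorem}\label{hard}
There are a carpet measure $P$ and $c>0$ such that the following problem is $\mathrm{NEXP}$-hard: given $n$ in binary, find a rational $V$ with $|V-V_n(P)|\le(c/n)V_n(P)$. Every algorithm for this problem takes more than $n^c$ steps for infinitely many $n$.
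\end{theorem}

\begin{proof}
Let $L$ be a set of positive integers whose unary form is in NP. Choose a rectangular $\cW$ for a one-tape machine that accepts this unary form in polynomial time. Give charge $1$ to the bottom tiles that carry an input symbol, and charge $0$ to all other tiles. Stretch $\cW$, give origins weight $1$ and the other tiles weight $0$, and put $B=2$.

Let $q\ge1$. A configuration of charge $q$ and energy at most $1$ has no unmatched side and at most one origin. By Lemma~\ref{draw} it is a drawing, so $q\in L$. Conversely, if $q\in L$ and $4^k\ge(q+1)^C$ for a suitable constant $C\ge1$, an accepting computation can be drawn in $\Omega_k$. For the least $k$ with $4^k\ge(q+1)^C$ we therefore have
\[
E_{\Omega_k}(q)=1\ \text{ if }q\in L,\qquad E_{\Omega_k}(q)\ge2\ \text{ if }q\notin L .
\]
Let $P$ be given by Theorem~\ref{main} without ballast, and put $n=mN^k+q\le(q+1)^{C'}$. By \eqref{exact}, the two cases are separated by $c_2(NM^2)^{-k}$. This is at least $c_2V_n/n$, since $n\ge N^k$ and $V_n\le V_{N^k}\le M^{-2k}$. So an approximation with relative error $c_2/(3n)$ decides whether $q\in L$.

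By padding, there is a set of integers that is NEXP-complete in binary and whose unary form is in NP. By the time hierarchy theorem \cite{HS}, there is a set that is decidable in $O(q^2)$ steps but not in $O(q^{1/2})$ steps. Let the even elements of $L$ encode the first set, and the odd elements the second. Both assertions follow for small $c$.
\end{proof}

Copying an optimal set into each basic square shows that $M^{2k}V_{mN^k}(P)$ is nonincreasing in $k$. If this sequence is constant, the copies of an optimal set of $m$-means are optimal at every level.

\begin{theorem}\label{undec}
No algorithm decides, given $M$, $I$ and $m$, whether $V_{mN^k}(P)=M^{-2k}V_m(P)$ for all $k\ge 0$. Equivalently, no algorithm decides whether $M^{2k}V_{mN^k}(P)\to V_m(P)$.
\end{theorem}

\begin{proof}
Given a Turing machine, choose $\cW$ so that a $\cW$-rectangle exists exactly when the machine halts on empty input. For each tile of left or right type, add a copy of the same type in which the outer vertical side has a new color $*$ instead of $0$. This allows rectangles to be glued side by side. Stretch the enlarged set.

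Give a node weight $+1$ if it has two sides of color $0$, and add $-1$ to the weight of every origin. All other weights are $0$, and $B=19$. All charges are $0$, except on one extra copy of the blank tile. Clearly $E_{\Omega_0}(0)=0$. By \eqref{exact},
\[
M^{2k}V_{mN^k}=V_m+c_2N^{-k}E_{\Omega_k}(0).
\]
If the machine halts, five glued rectangles have energy $4-5<0$ and can be drawn in $\Omega_k$ for large $k$. It remains to show that if the machine does not halt, then no configuration has negative energy.

Consider a configuration with $U$ unmatched sides, and with $K$ nodes that have two sides of color $0$. Form the plane graph whose vertices are the nodes and whose edges are the matched straight chains of wires, possibly empty, between two nodes. Call a node \emph{broken} if some nonzero side of it carries no edge. Following the wires from such a side leads to an unmatched side, so at most $U$ nodes are broken.

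Traverse the face boundaries of each component with the face on the left, counting a reversal as two right turns. On each boundary walk, the number of left turns minus the number of right turns is $\pm4$. An unbroken node gives a right turn only if it is one of the $K$ nodes above, and then it gives only one. So there are at most $K+2U$ right turns in all. At most $4U$ walks meet a broken node, and together these walks make at most $16U+K+2U$ left turns.

Let $v$ be an unbroken node of neither top nor right type, and consider the walk through its upper right corner. Types are preserved along edges not colored $*$, so this walk keeps turning left for as long as it meets unbroken nodes. Hence either it meets a broken node, or it is a rectangle with four vertices. Call $v$ \emph{bad} in the first case, and call broken nodes bad as well. There are at most $K+19U$ bad nodes.

The \emph{comb} of an origin is obtained by following its bottom row as far as the first right node, and following each column upward from that row, for as long as edges exist. Different origins have disjoint combs, since the origin is recovered by walking down and then left. Suppose that a comb has no bad node. By induction on the height, the rectangular faces join each of its columns to the next one at every height. The comb then gives a $\cW$-rectangle, which is impossible.

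So every comb contains a bad node, and there are at most $K+19U$ origins. The energy is $K+19U$ minus the number of origins, and so it is nonnegative.
\end{proof}

\section{The upper quantization coefficient}

We first design tiles that perform one computation, of a known size, in each component of $\Omega_k$. We then use the ballast to make their energy determine $\overline Q(P)$.

Consider a drawing on $X\times Y$, and let $y_1=\min Y$ and $y_2=\max Y$. Say that a column $x$ \emph{spans} if $\{x\}\times[y_1,y_2]$ lies in $\Omega$ and its two ends lie on the maximal horizontal segments of $\Omega$ that contain the bottom and top sides of the drawing. Define spanning rows in the same way. The drawing is \emph{saturated} if $X$ and $Y$ contain all spanning columns and rows.

\begin{lemma}\label{sat}
A drawing in $F_k$ with $|X|=|Y|$ is saturated if and only if $X=Y=X_k$.
\end{lemma}

\begin{proof}
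Number the base $M$ digits from $0$, starting with the least significant. The \emph{level} of $y\in[0,M^k)$ is the first place where its digit is not in $\Lambda$, and it is $k$ if there is no such place. For $j<k$, a \emph{$j$-interval} is obtained by fixing the digits above place $j$, restricting digit $j$ to one of the two pairs of $\Lambda$, and leaving the lower digits free. The $k$-interval is $[0,M^k)$. If an $i$-interval meets a $j$-interval and $i\le j$, then it is contained in it.

The maximal horizontal segment through $(x,y)\in F_k$ projects onto the $j$-interval containing $x$, where $j$ is the level of $y$. The same holds for vertical segments.

Take a saturated drawing with $|X|=|Y|$. Let $i$ be the smaller level of $y_1,y_2$, and let $j$ be the smaller level of $\min X,\max X$. The spanning columns lie in an $i$-interval $A$, and the spanning rows lie in a $j$-interval $A'$. By symmetry assume $i\le j$.

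Suppose that $i<j$. Every $y\in A'$ of level at least $i$ spans, so $|Y|\ge4^iM$. Among these $y$, digit $j-1$ takes all values. Hence $[y_1,y_2]$ lies in no interval of index less than $j$, and every spanning column has level at least $j$. The interval $A$ contains at most $2\cdot4^i$ such columns, which contradicts $|X|=|Y|$.

If $i=j<k$, then some corner has both coordinates of level $i$, and so it is not in $F_k$. Therefore $i=j=k$, and all rows and columns of $X_k$ span. Since $X_k$ lies in no interval of index less than $k$, no others span. This last observation also proves the converse.
\end{proof}

\begin{prop}\label{digits}
Let $L$ be a set of positive integers such that membership of $j$ is decidable in $O(2^{j/2})$ steps. There is a tile system such that, for each carpet of Section~3,
\[
\lim_{k\to\infty}N^{-k}E_{\Omega_k}=r-\Big(1-\frac{|F|}N\Big)\sum_{j\in L}N^{-j}
\]
for some rational $r$.
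\end{prop}

\begin{proof}
We construct a rectangular $\cW$ with three layers. A diagonal forces the rectangle to be a square. A binary counter, of any even length $2j$, runs from all zeros in the bottom row to all ones in the top row, which forces the side to be $4^j$. A one-tape machine reads the length of the counter and accepts if $j\in L$, in $O(2^j)$ steps. Thus the set $L'$ of those $j$ for which a $\cW$-square of side $4^j$ exists differs from $L$ in finitely many elements.

A tile of our system carries the following data.
\begin{enumerate}
\item A stretched tile of $\cW$.
\item A declaration of which neighbors are present. A side declared absent has color $0$, also in the stretched tile. Every other side has a nonzero color, which encodes the information to be compared across it.
\item Either the mark \emph{root}, or a label in $\Z/8\Z$. The residue of the label modulo $4$, read as a multiple of a right angle, points to a neighbor declared present. That neighbor must be a root or have a label differing by $0$ or $\pm1$. Origins are allowed only at roots.
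\item States of finite automata that run along maximal segments and check saturation. Each horizontal segment records whether it contains a bottom node and whether it contains a top node. If a vertical segment meets both kinds, it must meet the bottom one in a node. The same is required with rows and columns exchanged.
\end{enumerate}
The weight is $3$ for each side declared absent, plus $2$ for a root with an origin, or plus $3$ for any other root. Put $B=6$, and let each tile occur with both charges. (For the use of trees to certify global properties of tilings, compare \cite{Re}.)

Consider a connected set $\Gamma$ of cells, with perimeter $\partial\Gamma$. Every side on the perimeter costs at least $3$, and any false declaration or unmatched side adds at least $3$ to $3\,\partial\Gamma$. Suppose there is no such fault. The pointers then have no cycle, since a simple closed lattice curve has total turning $\pm4\not\equiv0\pmod8$ right angles. So there is a root. Conversely, any spanning tree directed toward a chosen root can be labeled, working outward from the root. By Lemma~\ref{draw},
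\[
E_\Gamma=3\,\partial\Gamma+2\quad\text{if $\Gamma$ admits a saturated drawing},\qquad E_\Gamma=3\,\partial\Gamma+3\quad\text{otherwise}.
\]
By Lemma~\ref{sat}, the first case holds for $\Gamma=F_j$ exactly when $j\in L'$.

Each $F_j$ is connected. The digits in $I\setminus F$ are isolated and lie in the interior of the grid. Sorting the points of $\Omega_k$ by their least significant digit outside $F$, we see that the components of $\Omega_k$ are $F_k$ and, for each $j<k$, exactly $(N-|F|)N^{k-j-1}$ translates of $F_j$. The number $e_k$ of adjacent pairs in $\Omega_k$ satisfies $e_k=Ne_{k-1}+4^{k-1}e_1$. Hence the perimeter $4N^k-2e_k$ and the number of components, each divided by $N^k$, have rational limits. Summing $E_\Gamma$ over the components proves the formula.
\end{proof}

Put $\theta=2/(2+D)$, so that $(NM^2)^\theta=M^2$. For $\lambda>0$ define
\[
f(\lambda)=\lim_{k\to\infty}N^{-k}\min_{n\ge1}\big(V_n(\mu_{\Omega_k})+\lambda n\big).
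\]
The sequence is nonincreasing, because $\mu_{\Omega_{k+1}}$ is a sum of $N$ translates of $\mu_{\Omega_k}$. By \eqref{scale}, $\lambda^{-\theta}f(\lambda)$ is invariant under $\lambda\mapsto NM^2\lambda$.

\begin{lemma}\label{legendre}
If $f(\lambda)\le f(1)\lambda^\theta$ for all $\lambda>0$, then
\[
\rho N\ell^2\,\overline Q(P)=\theta^{2/D}(1-\theta)f(1)^{1+2/D}.
\]
\end{lemma}

\begin{proof}
For $t\ge N^{-k}$ put $g_k(t)=N^{-k}V_{\lfloor tN^k\rfloor}(\mu_{\Omega_k})=M^{2k}V_{\lfloor tN^k\rfloor}(\nu)$. Let $t_1\le t_2$ and $0\le\tau\le1$. The measure $\mu_{\Omega_{k+i}}$ is a sum of $N^i$ translates of $\mu_{\Omega_k}$. Use $\lfloor t_2N^k\rfloor$ points on $\lfloor\tau N^i\rfloor$ of them, and $\lfloor t_1N^k\rfloor$ points on the others. This gives
\[
\limsup_{i\to\infty}g_i\big((1-\tau)t_1+\tau t_2\big)\le(1-\tau)g_k(t_1)+\tau g_k(t_2).
\]
So $g_k$ converges to the convex function $g=\inf_kg_k$ on $(0,\infty)$. The convergence is locally uniform, because each $g_k$ is monotone and $g$ is continuous. Also $g(Nt)=M^{-2}g(t)$. It follows that
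\[
\limsup_{n\to\infty}n^{2/D}V_n(\nu)=\max_{t>0}t^{2/D}g(t).
\]
Now $f(\lambda)=\inf_t(g(t)+\lambda t)$, so convex duality gives
\[
g(t)=\sup_{\lambda>0}\big(f(\lambda)-\lambda t\big)\le\sup_{\lambda>0}\big(f(1)\lambda^\theta-\lambda t\big).
\]
The right side is a constant times $t^{-2/D}$. At $t=\theta f(1)$ its supremum is attained at $\lambda=1$. Equality therefore holds there, with $g(t)=(1-\theta)f(1)$.
\end{proof}

\begin{prop}\label{peak}
Include the ballast. If $s$ is large, then $\ep$ small, and then $G$ large, we have $f(\lambda)\le f(1)\lambda^\theta$ for all $\lambda>0$.
\end{prop}

\begin{proof}
Here $O(\cdot)$ and $o(\cdot)$ refer to $s\to\infty$, with constants depending only on the lattice gas. A cell has $b=\ell^2-O(s)$ ballast atoms. The other atoms, apart from the counterweight, have total weight $O(s)$, and $\rho N=O(s^3)$. Choose $\ep$ and $G$ so that the light mass of a cell and the total inertia of its blobs are at most $1$. The ratio $N/M\ge1$ stays bounded as $G\to\infty$, so we may assume that $5/8\le\theta\le2/3$. From \eqref{dual},
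\[
b\le f(1)\le b+O(s).
\]
Put $\lambda_0=\rho h^2$ and $\lambda_1=NM^2\lambda_0=\rho N\ell^2=O(s^5)$. It suffices to treat $\lambda_0\le\lambda\le\lambda_1$. Let $c_*\in(0,1)$ be an absolute constant, chosen in the last case below.

\emph{The range $c_*\le\lambda\le2$.} By Proposition~\ref{perfect}, a minimizer of $\cF$ may cover the ballast in any way. Using singletons, or as many pairs as possible, we get
\[
f(\lambda)\le f(1)-(1-\lambda)b\quad(\lambda\le1),\qquad
f(\lambda)\le f(1)+(\lambda-1)\big(b/2+O(s)\big)\quad(\lambda\ge1).
\]
Recall that $b/f(1)\to1$. By concavity, the first bound is at most $f(1)\lambda^{2/3}$ on $[c_*,1]$ for large $s$. The second is at most $f(1)\lambda^{5/8}$ on $[1,2]$, since $2^{5/8}>1.54$.

\emph{The range $2\le\lambda\le\lambda_1$.} Here and in the last case we bound $f$ by its term with $k=0$. Divide $\Z^2$ into $j\times j$ blocks. Put a point at the center of each block that meets the cell, and one point at the counterweight. Then
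\[
f(\lambda)\le(\ell/j+2)^2\big(\lambda+j^2(j^2-1)/3\big)+\lambda+O(sj^2).
\]
For $\lambda\le16$ take $j=2$, and use $1+\lambda/4\le0.98\lambda^{5/8}$ on $[2,16]$. For $\lambda\ge16$ take $j=\lceil\lambda^{1/4}\rceil$. Then $1\le j^2\lambda^{-1/2}\le9/4$, and
\[
f(\lambda)\le\tfrac43\ell^2\lambda^{1/2}+O(s\lambda^{3/4}+\lambda)\le\big(0.95+o(1)\big)\ell^2\lambda^{5/8},
\]
because $\lambda=O(s^5)$. In both cases $f(\lambda)\le b\lambda^\theta$ for large $s$.

\emph{The range $\lambda_0\le\lambda\le c_*$.} Cover each blob by a square grid of mesh $h(\lambda/\lambda_0)^{1/4}$. For a blob of $t$ pixels, the error plus $\lambda$ times the number of points is at most an absolute constant times $\lambda+t(\lambda\lambda_0)^{1/2}$. On the tracks use points at spacing $\lambda^{1/3}$. There are at most $2b$ blobs, so for an absolute constant $C_0$,
\[
f(\lambda)\le C_0b\lambda+C_0N(\lambda\lambda_0)^{1/2}+O(s\lambda^{2/3}).
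\]
Choose $c_*$ with $C_0c_*^{1/3}\le1/2$. The first term is then at most $b\lambda^\theta/2$. The third is $o(b)\lambda^\theta$. So is the second, since
\[
N(\lambda\lambda_0)^{1/2}\le N\lambda_0^{1-\theta}\lambda^\theta=\lambda_1^{1-\theta}\lambda^\theta=O(s^{15/8})\lambda^\theta.\qedhere
\]
\end{proof}

\begin{theorem}\label{coef}
Let $L$ be a set of positive integers such that membership of $j$ is decidable in $O(2^{j/2})$ steps. There are a carpet measure $P$ and positive rationals $r_0,r_1,r_2$ such that
\[
\overline Q(P)=r_0\,\theta^{2/D}(1-\theta)\Big(r_1-r_2\sum_{j\in L}N^{-j}\Big)^{1+2/D},\qquad\theta=\frac2{2+D}.
\]
In particular, there are a carpet measure $P$ and $c>0$ such that every algorithm which, given $t$, computes $\overline Q(P)$ within $2^{-t}$ takes more than $2^{ct}$ steps for infinitely many $t$.
\end{theorem}

\begin{proof}
Apply the construction with ballast to the tile system of Proposition~\ref{digits}. By \eqref{free},
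\[
f(1)=\kappa+\delta\lim_{k\to\infty}N^{-k}E_{\Omega_k}=r_1-r_2\sum_{j\in L}N^{-j}>0 .
\]
Lemma~\ref{legendre} and Proposition~\ref{peak} now give the formula.

By diagonalization, as in \cite{HS}, choose $L$ decidable in $O(2^{j/2})$ steps but not in $O(2^{j/5})$ steps. Logarithms and powers can be evaluated in time polynomial in the precision. So from $\overline Q(P)$ within $2^{-t}$ we obtain $\sum_{j\in L}N^{-j}$ within $C2^{-t}$, in time polynomial in $t$. The base $N$ digits of this sum are $0$ and $1$, and $N\ge4$, so some $t=O(j)$ suffices to decide whether $j\in L$. A running time of at most $2^{ct}$ for all large $t$, with $c$ small, would contradict the choice of $L$.
\end{proof}

\section{Some remarks and observations}

\begin{remark}
Algebraic numbers are computable in polynomial time. So are all constants obtained from them by finitely many arithmetic operations, exponentials and logarithms. The coefficient in the last assertion of Theorem~\ref{coef} is therefore transcendental and has no closed form of this kind, although its measure is specified by finitely many integers.
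\end{remark}

\begin{remark}
No result of \cite{R} is used above, and the induction formula given there needs a correction. The measure in \cite{R} has ratios $1/3$, probabilities $(\frac18,\frac18,\frac38,\frac38)$, variance $7/32$, and a three-point set of error $5/96$. Put the centroid in each of the two light squares, and a copy of this three-point set in each of the two heavy squares. The error is at most
\[
2\cdot\frac1{72}\cdot\frac7{32}+2\cdot\frac1{24}\cdot\frac5{96}=\frac{27}{2592}.
\]
This is smaller than the value $V_8=31/2592$ derived there from the formula.
\end{remark}

\begin{remark}
Two questions remain open here. Does the conclusion of Theorem~\ref{hard} hold for some connected carpet, for instance the classical one with $M=3$ and $N=8$? And is there a nonuniform self-similar measure with rational data for which the limit of $n^{2/D}V_n$ exists, where $D$ is the quantization dimension, but is not computable in polynomial time?
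\end{remark}

\end{document}
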